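# Optimal Temporal Robustness of Multi-Agent Plans on Motion Graphs: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the temporal robustness of a multi-agent plan can be maximized by an algorithm. Agents move on finite graphs at freely chosen real times, and plans are open loop. Specifications are formulas of Signal Temporal Logic (STL) with non-singular intervals, in which each predicate belongs to one agent. A task graph $G$ records which agents occur together in a conjunct of the specification.

Suppose that the agents suffer independent time-varying delays and that $G$ has an edge. We prove that plans tolerating delays above $c\rho$ can be algorithmically distinguished from an optimum below $\rho$ if and only if $c\ge 1+\chi_c(G)$, where $\chi_c$ is the circular chromatic number. The factor is $3$ for platoons, trees and grids of any size, and $L+1$ for $L$ fully coupled agents. It is attained by a time-triggered design that runs in polynomial time when $G$, the specification and $\rho$ are fixed. Every smaller factor is undecidable for a fixed bounded-time specification, and NP-hard on acyclic motion graphs.

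For constant asynchronous time shifts, no finite factor is achievable. Already for two agents, it is undecidable whether some plan tolerates all shifts in a given range or every plan tolerates at most an $\varepsilon$ fraction of them.

## 1 Introduction

A team of robots, vehicles or trains rarely executes its plan on time. Each member falls behind by its own amount, and this amount changes during the mission. A designer therefore looks for a plan that meets its real-time specification under the largest possible delays.

Rodionova, Lindemann, Morari and Pappas [1] posed this as a control design problem for STL. They maximize one of two quantities over a finite discrete horizon. The *synchronous* temporal robustness $\eta$ measures the tolerated shift of the whole signal. The *asynchronous* temporal robustness $\theta$ is defined by recursion on the formula, and it is a lower bound on the tolerated independent shifts of the predicates. The independent delay that a plan actually tolerates lies between the two, and a plan that nearly maximizes $\theta$ can miss the best tolerance by an arbitrary factor (Example 1). This leaves open how close any design method can come to the true optimum.

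In this paper, we answer this question in continuous time for agents that move on finite graphs at freely chosen times. Under time-varying delays, the best achievable factor is one plus the circular chromatic number of the task graph. It is achieved by letting coupled agents take turns. Under constant shifts, no finite factor can be achieved, although these form a smaller class of disturbances.

### 1.1 Related Work

Time robustness for STL goes back to Donzé and Maler [2] and was developed for control in [1]. The exact robustness to constant shifts of individual agents was defined in [3]. Yu, Yin and Lindemann [4] gave a sound and complete mixed-integer program for it, over a finite discrete horizon and with size exponential in the number of agents. Continuous-time planning for a fragment of STL is treated in [5], and joint spatial and temporal margins in discrete time are treated in [6]. Multi-robot plans under varying speeds have been studied for trace-closed specifications [7] and for counting logics [8]. To our knowledge, no earlier work approximates the optimal tolerated delay over all continuous-time plans, or proves a limit on doing so.

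Several of our ingredients are known. Confining events to separated time slots is the idea behind Kopetz's sparse time base [9]. Circular colorings were introduced by Vince [10], and their role in scheduling conflicting processes is well established [11, 12]. Our first reduction detects unequal words by interleaving them in lockstep. This is the mechanism behind undecidability results for multitape automata [13] and asynchronous hyperproperties [14]. Our second reduction compares two copies of a computation at different offsets, as Pnueli and Rosner do [15]. What we add is the optimality of slot-based design among all algorithms, and constructions that turn these comparisons into tight or unbounded robustness gaps.

### 1.2 Contributions and Paper Outline

All results concern the model of Section 2. Our contributions are as follows.

- For time-varying delays and every task graph $G$ with an edge, the approximation problem is decidable exactly for the factors $c\ge1+\chi_c(G)$. For fixed specifications and acyclic motion graphs, the same threshold separates polynomial time from NP-hardness (Theorem 4.2).
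- The design method extends to moves with minimum durations, provided that the agents have a speed reserve larger than $\chi_c(G)$ (Corollary 4.5).
- For constant shifts of two agents, no algorithm separates tolerance of all shifts from tolerance of an $\varepsilon$ fraction (Theorem 5.1). No finite factor is achievable either when each predicate is shifted separately, as in [1] (Corollary 5.2).

Section 2 gives background, and Section 3 defines the robustness notions. Sections 4 and 5 treat time-varying delays and constant shifts, respectively. Section 6 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Agents, Plans and Signal Temporal Logic

Each agent $d\in\{1,\dots,L\}$ has a *motion graph*: a finite directed graph with an initial vertex. We call its vertices *modes* and its edges *moves*. Each predicate belongs to one agent and is a set of modes of that agent.

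A *plan* $\mathbf x$ gives each agent a finite or infinite path from its initial mode. It also gives times $0<t_1<t_2<\cdots$ for the moves of that path, finitely many in each bounded interval. An agent is in its initial mode before $t_1$, including at negative times. It is in the target of its $k$-th move from time $t_k$ until just before its next move.

STL formulas [16] are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\,\mathcal U_I\,\varphi_2 ,$$
where $I\subseteq[0,\infty)$ is an interval of positive length with rational or infinite endpoints. We have $(\mathbf x,t)\models\varphi_1\,\mathcal U_I\,\varphi_2$ if $\varphi_2$ holds at some $t'\in t+I$ and $\varphi_1$ holds on $[t,t')$. The operators $\Diamond_I$ and $\Box_I$ are derived as usual, and $\mathbf x\models\varphi$ means $(\mathbf x,0)\models\varphi$. A formula is *bounded-time* if all of its intervals are bounded.

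We use the standard closure properties of Büchi automata and the following fact.

**Fact 2.1** ([17, 18]). *From a formula one can construct a timed automaton that accepts exactly the finitely variable Boolean signals satisfying it. Timed automata are effectively closed under intersection. The transition sequences of the accepting, time-divergent runs of a timed automaton form an $\omega$-regular language, which is computed by the region construction.*

### 2.2 Task Graphs and Circular Colorings

Let $G$ be a simple graph on the agents. A *$G$-specification* is a conjunction $\varphi=\bigwedge_K\varphi_K$ in which each $K$ is a clique of $G$ and $\varphi_K$ uses only predicates of agents in $K$. Single agents count as cliques. If $G$ is complete, every formula is a $G$-specification.

A *circular $z$-coloring* of $G$ is a map $f$ from the agents to $[0,z)$ such that
$$1\le|f(u)-f(v)|\le z-1\qquad\text{for every edge }uv .$$
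For a graph with an edge, the *circular chromatic number* $\chi_c(G)\ge2$ is the infimum of these $z$. It is a fraction $a/b$ with $a\le L$, and it is attained by a coloring with values in $\frac1b\mathbb Z$. Its ceiling is the chromatic number [10, 11].

## 3 Temporal Robustness of Plans

**Definition 3.1 (Delayed and shifted plans).** A plan $\mathbf y$ is an *$r$-delay* of $\mathbf x$ if it has the same paths and every move planned at time $t$ in $\mathbf x$ occurs in $[t,t+r]$ in $\mathbf y$. The plan $\mathbf x$ *tolerates* $r$ if all of its $r$-delays satisfy $\varphi$. For $\bar\tau\in[0,\infty)^L$, the *shifted plan* $\mathbf x^{\to\bar\tau}$ postpones every move of agent $d$ by $\tau_d$.

**Definition 3.2 (Exact temporal robustness).** With $r\ge0$ and $\sup\emptyset:=0$, let
$$\omega_\varphi(\mathbf x):=\sup\{r:\mathbf x\text{ tolerates }r\},$$
$$\alpha_\varphi(\mathbf x):=\sup\{r:\mathbf x^{\to\bar\tau}\models\varphi\text{ for all }\bar\tau\in[0,r]^L\}.$$

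Thus $\omega$ refers to time-varying delays and $\alpha$ to constant shifts. The quantity $\alpha$ is the one-sided, continuous-time form of the robustness in [3, 4]. With one predicate per agent, $\mathbf x^{\to\bar\tau}$ is the asynchronous late signal of [1].

We also recall the notions of [1], in their versions for late signals. Let $\eta_\varphi(\mathbf x,t)$ be the supremum of the $r\ge0$ for which the truth value of $\varphi$ is constant on $[t-r,t]$, taken with a minus sign if $\varphi$ is false at $t$. For predicates let $\theta_p:=\eta_p$, and set
$$\theta_\top:=\infty,\qquad\theta_{\neg\varphi}:=-\theta_\varphi,\qquad\theta_{\varphi_1\wedge\varphi_2}:=\min(\theta_{\varphi_1},\theta_{\varphi_2}),$$
$$\theta_{\varphi_1\mathcal U_I\varphi_2}(\mathbf x,t):=\sup_{t'\in t+I}\min\Big(\theta_{\varphi_2}(\mathbf x,t'),\inf_{t''\in[t,t')}\theta_{\varphi_1}(\mathbf x,t'')\Big).$$
The argument of [1, Section 5.2] extends to time-varying delays and orders the four notions.

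**Proposition 3.3.** *If $\mathbf x\models\varphi$, then $\theta_\varphi(\mathbf x,0)\le\omega_\varphi(\mathbf x)\le\alpha_\varphi(\mathbf x)\le\eta_\varphi(\mathbf x,0)$.*

**Example 1.** One agent moves along the path $0\to1\to\dots\to N$. Let $p_i$ hold in mode $i$, and let $\varphi:=\bigwedge_{i=1}^N\Diamond_{[0,1]}p_i$. A satisfying plan has $\omega_\varphi=\alpha_\varphi=1-t_N$, so the optimal tolerance is $1$.

A plan with $\theta_\varphi=r>0$ spends at least $r$ time units of $[0,1]$ in each of the modes $1,\dots,N$. The optimal value of $\theta_\varphi$ is therefore $1/N$. As plans approach this value, the delay that they tolerate tends to $1/N$ as well.

## 4 Temporally-Robust Synthesis under Time-Varying Delays

### 4.1 Problem Formulation

For $\vartheta\in\{\theta,\omega,\alpha,\eta\}$, let $\vartheta^*$ be the supremum of $\vartheta_\varphi$ at time $0$ over all plans.

**Problem 1 ($c$-gap problem for $\vartheta$).** Fix $c\ge1$. Given motion graphs, a specification $\varphi$ and a rational $\rho>0$ such that either $\vartheta^*>c\rho$ or $\vartheta^*<\rho$, decide which of the two holds.

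An algorithm that computes a value between $\vartheta^*/c$ and $\vartheta^*$ solves Problem 1. Undecidability of Problem 1 therefore excludes approximation within the factor $c$. We first record the cases in which there is no obstacle.

**Proposition 4.1.** *The $c$-gap problems for $\theta$ and $\eta$ are decidable for every $c\ge1$. If $G$ has no edges, the $c$-gap problem for $\omega$ on $G$-specifications is decidable for every $c>1$.*

Our main result covers all other task graphs.

**Theorem 4.2 (Approximation threshold).** *Let $G$ be a graph with at least one edge, and let $c\ge1$.*

1. *If $c\ge1+\chi_c(G)$, the $c$-gap problem for $\omega$ on $G$-specifications is decidable. For fixed $\varphi$ and $\rho$, it is solvable in time polynomial in the size of the motion graphs.*
2. *If $c<1+\chi_c(G)$, there is a fixed bounded-time $G$-specification for which the $c$-gap problem for $\omega$ with $\rho=1$ is undecidable. For the same specification, the problem is NP-hard on acyclic motion graphs.*

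| Task graph | Best achievable factor |
|---|---|
| Bipartite with an edge (platoon, star, tree, grid) | $3$ |
| Ring of $2k+1$ agents | $3+1/k$ |
| Maximum degree $\Delta$ | at most $\Delta+2$ |
| Complete on $L\ge2$ agents | $L+1$ |

### 4.2 A Time-Triggered Design

Let $z:=\chi_c(G)$, and let $f$ be a circular $z$-coloring with rational values. Agent $d$ owns the open *slots*
$$S_{d,n}:=(b_{d,n},\,b_{d,n}+\rho),\qquad b_{d,n}:=(f(d)+nz)\rho,\qquad n=0,1,\dots$$
The slots of the agents in any clique are pairwise disjoint.

A *schedule* splits a path of each agent $d$ into finite, possibly empty pieces $\pi_{d,0},\pi_{d,1},\dots$. A *realization* of the schedule is a plan that follows these paths and makes the moves of $\pi_{d,n}$ inside $S_{d,n}$. A schedule is *safe* if all of its realizations satisfy $\varphi$.

**Lemma 4.3.** *If some plan tolerates $(1+z)\rho$, then a safe schedule exists. Conversely, for every $r\in[0,\rho)$, a safe schedule has a realization that tolerates $r$.*

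Within a clique, all realizations of a schedule put the moves in the same order. This is what makes safety decidable.

**Lemma 4.4.** *One can decide whether a safe schedule exists and, if so, compute an ultimately periodic one. For fixed $G$, $\varphi$ and $\rho$, this takes polynomial time.*

The design procedure is thus as follows.

1. Compute the coloring $f$ and the slots.
2. Search for a safe schedule using Lemma 4.4.
3. If there is none, report $\omega^*\le(1+z)\rho$. Otherwise, choose any $r<\rho$ and execute each piece within the first $\rho-r$ time units of its slot.

**Example 2.** Five vehicles patrol a ring, and every joint task involves two neighbors. The colors $0,1,2,\frac12,\frac32$ form a circular $\frac52$-coloring. If some plan tolerates a delay of $7$ seconds, the procedure with $\rho=2$ finds a plan for any tolerance below $2$ seconds. By Theorem 4.2, no algorithm improves the factor $7/2$ for all missions on this ring.

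The procedure compresses moves into slots, which physical agents can do only to a limited extent. Suppose that each move $e$ has a rational minimum duration $\operatorname{dur}(e)\ge0$. Call a plan *$s$-feasible* if the moves $e_k$ of every agent satisfy $t_k-t_{k-1}\ge\operatorname{dur}(e_k)/s$, where $t_0:=0$. Delays remain as in Definition 3.1.

**Corollary 4.5 (Bounded speed).** *Let $s>z$ be rational. There is an algorithm that either correctly reports that no $1$-feasible plan has $\omega_\varphi>(1+z)\rho$, or generates an $s$-feasible plan with $\omega_\varphi\ge(1-z/s)\rho$.*

### 4.3 Optimality of the Design

The lower bound in Theorem 4.2 shows that a specification can force agents to take turns. Each agent must repeatedly write a candidate solution of an instance of Post's correspondence problem, within prescribed time windows.

A true solution may be written by all agents at once. If neighbors write false solutions at nearby times, some delay interleaves their writing so that the specification detects the error. In the absence of a solution, neighbors must therefore stay apart in time, and their writing times yield a circular coloring of $G$.

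On acyclic motion graphs, plans have only polynomially many moves. The NP-hardness statement thus shows that the threshold does not depend on an unbounded number of switches.

## 5 Temporally-Robust Synthesis under Constant Time Shifts

Lemma 4.3 works because moving a plan into slots is itself a time-varying delay. It is not a constant shift, and the next result shows that no other method can replace it.

**Theorem 5.1 (All shifts versus almost none).** *Let $\varepsilon\in(0,1)$ be rational. Given two motion graphs and a bounded-time formula $\varphi$, it is undecidable to distinguish between the following cases.*

1. *Some plan $\mathbf x$ has $\mathbf x^{\to\bar\tau}\models\varphi$ for all $\bar\tau\in[0,1]^2$.*
2. *For every plan $\mathbf x$, the set $\{\tau_2-\tau_1:\bar\tau\in[0,1]^2,\ \mathbf x^{\to\bar\tau}\models\varphi\}$ has Lebesgue measure at most $\varepsilon$.*

*In particular, the $c$-gap problem for $\alpha$ with two agents is undecidable for every $c\ge1$.*

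The theorem also applies to stochastic timing uncertainty. Under independent uniform shifts in $[0,1]$, the optimal satisfaction probability is $1$ in the first case and at most $\varepsilon$ in the second.

The worst-case statement carries over to shifts of single predicates, with no constraints on motion.

**Corollary 5.2.** *For every $c\ge1$, the $c$-gap problem for $\alpha$ is undecidable for bounded-time formulas in which each predicate is a separate agent that may switch freely. Here the number of predicates is part of the input.*

Compare this with Proposition 4.1. In continuous time, the optimum of $\theta$ can be approximated. Hence the unbounded conservatism in Example 1 is not specific to $\theta$. No sound replacement for $\theta$ has an approximable optimum that always stays within a constant factor of $\alpha^*$.

## 6 Conclusions and Future Work

For open-loop plans on motion graphs, we determined how well temporal robustness can be maximized in continuous time. Under time-varying delays of coupled agents, a time-triggered design achieves the factor $1+\chi_c(G)$, and no algorithm does better. Under constant asynchronous shifts, no finite factor is achievable.

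Three questions remain. The lower bound in Theorem 4.2 uses several predicates per agent, and we do not know the threshold for one predicate per agent. We also do not know whether the trade-off between speed and robustness in Corollary 4.5 is optimal. Finally, feedback and general continuous dynamics are not covered by our results.

## References

[1] A. Rodionova, L. Lindemann, M. Morari, G. J. Pappas. Temporal robustness of temporal logic specifications: Analysis and control design. arXiv:2203.15661, 2022.

[2] A. Donzé, O. Maler. Robust satisfaction of temporal logic over real-valued signals. FORMATS, 2010.

[3] L. Lindemann, A. Rodionova, G. J. Pappas. Temporal robustness of stochastic signals. arXiv:2202.02583, 2022.

[4] X. Yu, X. Yin, L. Lindemann. Efficient STL control synthesis under asynchronous temporal robustness constraints. arXiv:2307.12855, 2023.

[5] J. Verhagen, L. Lindemann, J. Tumova. Temporally robust multi-agent STL motion planning in continuous time. arXiv:2310.10585, 2023.

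[6] A. Karakai, L. Lindemann. Spatiotemporally robust motion planning for STL tasks using mixed-integer linear programming. arXiv:2612.02197, 2026.

[7] A. Ulusoy, S. L. Smith, X. C. Ding, C. Belta. Robust multi-robot optimal path planning with temporal logic constraints. arXiv:1202.1307, 2012.

[8] Y. E. Sahin, P. Nilsson, N. Ozay. Multirobot coordination with counting temporal logics. arXiv:1810.13087, 2018.

[9] H. Kopetz. Sparse time versus dense time in distributed real-time systems. ICDCS, 1992.

[10] A. Vince. Star chromatic number. J. Graph Theory 12, 1988.

[11] X. Zhu. Circular chromatic number: a survey. Discrete Math. 229, 2001.

[12] H.-G. Yeh, X. Zhu. Resource-sharing system scheduling and circular chromatic number. Theoret. Comput. Sci. 332, 2005.

[13] P. C. Fischer, A. L. Rosenberg. Multitape one-way nonwriting automata. J. Comput. System Sci. 2, 1968.

[14] J. Baumeister, N. Coenen, B. Bonakdarpour, B. Finkbeiner, C. Sánchez. A temporal logic for asynchronous hyperproperties. arXiv:2104.14025, 2021.

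[15] A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. FOCS, 1990.

[16] O. Maler, D. Nickovic. Monitoring temporal properties of continuous signals. FORMATS/FTRTFT, 2004.

[17] R. Alur, T. Feder, T. A. Henzinger. The benefits of relaxing punctuality. J. ACM 43, 1996.

[18] R. Alur, D. L. Dill. A theory of timed automata. Theoret. Comput. Sci. 126, 1994.

[19] E. L. Post. A variant of a recursively unsolvable problem. Bull. Amer. Math. Soc. 52, 1946.

[20] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[21] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, Dekker, 1997.

## A Proofs of Section 3

### A.1 Proof of Proposition 3.3

A shift in $[0,r]^L$ is an $r$-delay, so $\omega\le\alpha$. Shifting all agents by $\tau$ amounts to evaluating $\varphi$ at time $-\tau$, so $\alpha\le\eta$.

Let $\mathbf y$ be an $r$-delay of $\mathbf x$, and suppose that an agent has made exactly $k$ moves by time $t$ in $\mathbf y$. Its planned times then satisfy $t_k\le t$ and $t_{k+1}>t-r$, whenever these moves exist. So in $\mathbf x$ it is in the same mode at some time in $[t-r,t]$. For every predicate $\psi$, this gives
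$$\theta_\psi(\mathbf x,t)>r\Rightarrow(\mathbf y,t)\models\psi,\qquad\theta_\psi(\mathbf x,t)<-r\Rightarrow(\mathbf y,t)\not\models\psi .$$
Both implications extend to all formulas by induction. Negation exchanges them. A supremum above $r$ has a term above $r$, an infimum above $r$ has all terms above $r$, and the dual statements hold below $-r$. Hence $\theta\le\omega$. ∎

## B Proofs of Section 4

In Appendices B and C we write
$$\psi_1\,\bar{\mathcal U}\,\psi_2:=\psi_1\,\mathcal U_{[0,1]}(\psi_1\wedge\psi_2),$$
and $\equiv$ denotes congruence modulo $3$. We use Lemma D.1 to compare counters through their residues.

### B.1 Proof of Proposition 4.1

By Fact 2.1, one can decide whether some plan satisfies a given formula at time $-\rho$. For $\eta$, it suffices to note that
$$\eta_\varphi(\mathbf x,0)>\rho\ \Rightarrow\ (\mathbf x,-\rho)\models\Box_{[0,\rho]}\varphi\ \Rightarrow\ \eta_\varphi(\mathbf x,0)\ge\rho .$$

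For $\theta$, put $p^+:=\Box_{[0,\rho]}p$, $p^-:=\Diamond_{[0,\rho]}p$ and $(\neg\psi)^\pm:=\neg\psi^\mp$. Let both translations commute with $\top$, $\wedge$ and $\mathcal U_I$. Induction as in A.1 gives
$$\theta_\psi(\mathbf x,t)>\rho\ \Rightarrow\ (\mathbf x,t-\rho)\models\psi^+\ \Rightarrow\ \theta_\psi(\mathbf x,t)\ge\rho,$$
$$\theta_\psi(\mathbf x,t)<-\rho\ \Rightarrow\ (\mathbf x,t-\rho)\not\models\psi^-\ \Rightarrow\ \theta_\psi(\mathbf x,t)\le-\rho .$$
So it suffices to test $\varphi^+$.

If $G$ has no edges, $\omega^*$ is the minimum of the optima of the single agents. We may thus assume that there is one agent. Choose a rational $\delta>0$ with $\rho+2\delta\le c\rho$. Call a splitting $\pi_1,\pi_2,\dots$ of a path into finite pieces *good* if $\varphi$ holds for every plan along this path that makes the moves of each $\pi_n$ in $(n\delta,(n+1)\delta+\rho)$.

If a plan tolerates $\rho+2\delta$, collecting its moves in $((n-1)\delta,n\delta]$ into $\pi_n$ gives a good splitting. Conversely, executing each $\pi_n$ of a good splitting in $(n\delta,(n+1)\delta)$ gives a plan that tolerates $\rho$.

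A timed automaton for $\neg\varphi$ can guess where the pieces end and enforce their windows. It only needs to store $n-\lfloor t/\delta\rfloor$, which stays bounded. By Fact 2.1, the words $\pi_1\#\pi_2\#\cdots$ of the splittings that are not good form an effectively $\omega$-regular language. Existence of a good splitting is therefore decidable. ∎

### B.2 Proof of Lemma 4.3

Let $\mathbf x$ tolerate $(1+z)\rho$. Let $\pi_{d,n}$ consist of the moves of agent $d$ with times in
$$(b_{d,n}-z\rho,\ b_{d,n}].\tag{1}$$
These intervals are disjoint, and they cover $(0,\infty)$ because $b_{d,0}<z\rho$. In a realization, a move planned at a time $t$ in (1) occurs in $(b_{d,n},b_{d,n}+\rho)\subseteq(t,t+(1+z)\rho)$. Every realization is thus a $(1+z)\rho$-delay of $\mathbf x$, and the schedule is safe.

Conversely, realize a safe schedule with the moves of $\pi_{d,n}$ in $(b_{d,n},b_{d,n}+\rho-r)$. Every $r$-delay of this plan is again a realization, and so satisfies $\varphi$. ∎

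### B.3 Proof of Lemma 4.4

Order all slots by their left endpoints, breaking ties by agent. The sequence of owners has period $L$. The *code* of a schedule is the infinite word that lists, slot by slot, the moves of $\pi_{d,n}$ followed by a symbol $\#_d$. A move is written as the pair of its agent and the set of that agent's predicates in $\varphi$ that hold after it.

The codes of all schedules are accepted by a Büchi automaton that stores the current owner and the mode of each agent, and that requires infinitely many symbols $\#_d$. For fixed $L$ it has polynomial size. Each accepting run determines a schedule.

Fix a clique $K$, and let $e_K$ erase all letters of agents outside $K$. The slots of $K$ are disjoint and periodic, and they have rational endpoints. So a timed automaton with one clock can permit the letters of agent $d\in K$ only inside the slots of $d$, and emit $\#_d$ at the end of each such slot. Let it also produce the Boolean signal determined by these letters and the initial predicate values.

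Intersect this automaton with one for $\neg\varphi_K$, and forget the times and the unlabeled transitions. By Fact 2.1, we obtain an $\omega$-regular language $\mathrm{Bad}_K$.

Every realization of a schedule with code $w$ produces the same untimed word $e_K(w)$. Conversely, every timing of $e_K(w)$ that the automaton permits extends to a realization. So some realization violates $\varphi_K$ if and only if $e_K(w)\in\mathrm{Bad}_K$. The schedule is therefore safe if and only if
$$w\notin\bigcup_K e_K^{-1}(\mathrm{Bad}_K).\tag{2}$$
Intersect an automaton for (2) with the automaton for the codes, and search for an accepting lasso.

The automaton for (2) depends only on $G$, $\varphi$, $\rho$ and the initial predicate values. When the first three are fixed, it is one of finitely many fixed automata, and the search takes polynomial time. ∎

### B.4 Proof of Theorem 4.2(1)

By Lemma 4.3, a safe schedule exists if $\omega^*>(1+z)\rho$, and none exists if $\omega^*<\rho$. Apply Lemma 4.4. ∎

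### B.5 Proof of Corollary 4.5

Consider only schedules that arise from a $1$-feasible plan by rule (1). For each agent, a timed automaton can enforce the minimum durations and emit $\#_d$ at the times $b_{d,n}$, after any move at that time. By Fact 2.1, this restriction is $\omega$-regular, so it can be added to the search in B.3. If no safe schedule remains, B.2 shows that no $1$-feasible plan tolerates $(1+z)\rho$.

Otherwise, follow an accepting lasso of the region automata. This generates, move by move and with rational times, a $1$-feasible plan whose schedule is safe. Retime its moves in (1) by
$$t\mapsto b_{d,n}+(t-b_{d,n}+z\rho)/s .$$
This map has slope $1/s$, jumps only upward and never decreases a time. The new plan is therefore $s$-feasible. It makes the moves of $\pi_{d,n}$ in $(b_{d,n},b_{d,n}+z\rho/s]$. For $r<(1-z/s)\rho$, all of its $r$-delays are realizations of the safe schedule. ∎

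### B.6 Proof of Theorem 4.2(2)

An instance of Post's problem is a list of pairs $(\xi_i,\zeta_i)$ of binary words. A solution is a nonempty index sequence with $\xi_{i_1}\cdots\xi_{i_m}=\zeta_{i_1}\cdots\zeta_{i_m}$. Solvability is undecidable [19]. With a unary bound on $m$, it is NP-complete [20, SR11].

Hardness for a factor implies hardness for all smaller factors. We may thus assume that $c$ is rational and $2\le c<1+\chi_c(G)$. Choose a rational $\delta\in(0,\frac14)$ with
$$\frac{c-1+4\delta}{1-2\delta}<\chi_c(G).\tag{3}$$
Put
$$r:=1-\delta,\qquad\sigma:=1-2\delta,\qquad W:=c-1+3\delta,\qquad N:=\lceil c/\delta\rceil,\qquad T:=N\delta+c+2\delta .$$
Note that $W+\delta<c\le N\delta$.

**Motion graphs.** Each agent runs through $N$ *rounds* of $N$ *blocks* each. In a block, the agent does the following.

1. It moves from an idle mode to a start mode, in which two *tracks* are empty.
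2. It chooses a nonempty index sequence, one index at a time. For each index $i$, it writes $\xi_i$ on track 1 and $\zeta_i$ on track 2, with at most one letter per move.
3. It writes an end symbol on each track, and then moves to the next idle mode.

A mode stores the round, the block and the position within the current pair. For each track $j$, it also stores the last letter $\ell_j$ and the number $n_j$ of letters modulo $3$. For the bounded problem, it additionally counts the chosen indices, which makes the graph acyclic. In both cases the graph has polynomial size.

The predicates are $\mathit{busy}$ (not idle), $\mathit{start}$, the values of $\ell_j$ and $n_j$, and, for each round $k$, $\mathit{begun}_k$ and $\mathit{done}_k$. The last two hold from the first and the last move of the round onward, respectively. Superscripts indicate the agent.

**Specification.** Each agent $d$ has the conjunct
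$$\bigwedge_{k=1}^N\Big(\Box_{[0,k\delta]}\neg\mathit{begun}^d_k\ \wedge\ \Diamond_{[0,k\delta+c+2\delta]}\mathit{done}^d_k\Big).\tag{4}$$
Orient the edges of $G$ arbitrarily. For an edge $(u,v)$ and $j\in\{1,2\}$, let
$$\mathit{step}_j:=\mathit{busy}^u\wedge\mathit{busy}^v\wedge(n^u_j-n^v_1\not\equiv2),$$
$$\mathit{clash}_j:=\mathit{start}^u\wedge\mathit{start}^v\wedge\big(\mathit{step}_j\ \bar{\mathcal U}\ (n^u_j\equiv n^v_1\wedge\ell^u_j\ne\ell^v_1)\big).$$
The edge has the conjunct $\Box_{[0,T]}\neg(\mathit{clash}_1\vee\mathit{clash}_2)$. The resulting $G$-specification depends only on $G$ and $c$.

**A solution gives $\omega^*>c$.** Let every block write the same solution, and execute round $k$ inside $(k\delta,(k+1)\delta)$. Every $(c+\delta)$-delay of this plan satisfies (4).

Suppose that two neighbors are in start modes and that $\mathit{step}_j$ continues to hold. They then remain in their current blocks. By Lemma D.1, their letter counts differ by $0$ or $1$. Congruent counts are thus equal, and so are the last letters. No clash occurs under any delay, and the plan tolerates $c+\delta$.

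**No solution gives $\omega^*\le r<1$.** Suppose that there is no solution and that a plan $\mathbf x$ tolerates $r$. Applying (4) to $\mathbf x$ and to its shift by $r$ shows that every agent executes round $k$ inside $(k\delta,k\delta+W]$.

Since $W<N\delta$, every round has a block whose first and last moves are at most $\delta$ apart. Choose one such block for each agent and round, and call the time of its first move a *mark*.

*Claim: marks of adjacent agents differ by at least $\sigma$.*

Suppose that this fails for an edge $(u,v)$. The two chosen blocks then lie in an interval $[s,s']$ with $s'<s+\sigma+\delta=s+r$. The two tracks of the block of $u$ are different, since there is no solution. So one of them, say track $j$, differs from track 1 of the block of $v$. Because of the end symbols, they differ at a position that is present in both.

Postpone the moves of these two blocks into $(s',s+r)$, in the following order. First both agents enter their start modes. Next, $u$ advances until it writes a letter on track $j$, and then $v$ advances until it writes a letter on track 1. This is repeated up to the differing position, and the remaining moves follow.

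Postpone all later moves of $u$ and $v$ by exactly $r$, and leave all other moves unchanged. The result is an $r$-delay of $\mathbf x$ in which $\mathit{clash}_j$ holds at a time below $s+r\le N\delta+W+r=T$. This contradiction proves the claim.

Put $t_0:=W+\delta$. The mark of round 1 is at most $t_0$, so each agent $v$ has a last mark $m^-(v)\le t_0$. Let $k:=\lceil m^-(v)/\delta\rceil$, so that $1\le k\le N$. The mark of round $k$ exceeds $m^-(v)$ and is at most $k\delta+W$. Hence $v$ has a first mark $m^+(v)>t_0$, and
$$m^+(v)-m^-(v)<W+\delta .\tag{5}$$

Let $u$ and $v$ be adjacent, with $m^+(u)\ge m^+(v)$. Since $m^-(u)\le t_0<m^+(v)$, the claim gives $m^+(v)\ge m^-(u)+\sigma$. Using the claim again, together with (5), we obtain
$$\sigma\le m^+(u)-m^+(v)\le W+\delta-\sigma .$$
So $v\mapsto(m^+(v)-t_0)/\sigma$ is a circular $\frac{W+\delta}{\sigma}$-coloring of $G$. This contradicts (3). ∎

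## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

We reduce from rectangle tiling. An instance consists of finitely many tiles, horizontal and vertical compatibility relations, and a set of permitted tiles for each of the four sides. It is undecidable whether some rectangle with at least two rows can be tiled, by the standard encoding of halting computations [21].

A *candidate* is a sequence of at least two nonempty rows that obeys the horizontal relation and the four side conditions. The rows may have different lengths. We write a candidate as a word $a_1\cdots a_q$ of *cells*, each consisting of a tile and a flag that marks the end of a row. The candidates form a regular language.

Write $a\prec a'$ if the tile of $a'$ may lie above the tile of $a$ and their flags agree. A candidate whose first row has length $w$ is a tiling if and only if
$$a_i\prec a_{i+w}\qquad\text{for }1\le i\le q-w.\tag{6}$$

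**Motion graphs.** Let $C:=\lceil22/\varepsilon\rceil$. Both agents have the same graph, with initial mode $\mathit{idle}$. A *block* leaves $\mathit{idle}$ and passes through

- the *header* modes $h_1,\dots,h_C$,
- one or more *segments*, each of which spells a candidate with one move per cell, and
- an *end* mode, from which it returns to $\mathit{idle}$.

Each mode of a block stores two counters modulo $3$: the number $n$ of moves since entering $h_1$, and the number $m$ of segments begun in the block. A segment mode also stores its cell and whether this cell is $a_1$ ($\mathit{first}$), $a_{w+1}$ ($\mathit{second}$) or $a_q$ ($\mathit{last}$). Since the candidates form a regular language, a finite graph suffices.

There is one predicate per mode, so every condition on the two current modes is a Boolean formula.

**Specification.** Let $\mathit{busy}$ say that neither agent is idle, and let $\mathit{equal}$ say that their modes are equal. Put $D:=n^1-n^2$ and, for $k\in\{0,1,2\}$, define
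$$\begin{aligned}
\mathit{copy}&:=\mathit{busy}\wedge(\mathit{equal}\vee D\equiv1),\\
\mathit{Near}&:=h_1^1\wedge(\mathit{copy}\ \bar{\mathcal U}\ h_C^2),\\
\mathit{Same}&:=h_1^1\wedge(\mathit{copy}\ \bar{\mathcal U}\ \mathit{end}^2),\\
\mathit{stack}_k&:=\mathit{busy}\wedge m^1\equiv m^2\wedge\big((D\equiv k\wedge\mathit{cell}^2\prec\mathit{cell}^1)\vee D\equiv k+1\big),\\
\mathit{Check}&:=\mathit{second}^1\wedge\mathit{first}^2\wedge\textstyle\bigvee_k\big(D\equiv k\wedge(\mathit{stack}_k\ \bar{\mathcal U}\ (\mathit{last}^1\wedge D\equiv k))\big),\\
\mathit{Test}&:=(\mathit{busy}\wedge m^1-m^2\not\equiv2)\ \bar{\mathcal U}\ \mathit{Check}.
\end{aligned}$$
The formula $\mathit{Next}(\psi):=\mathit{idle}^2\wedge(\mathit{idle}^2\ \mathcal U_{[0,1]}(h_1^2\wedge\psi))$ says that agent 2 begins its next block within one time unit, and that $\psi$ holds at that instant. Let
$$\varphi:=\Diamond_{[0,4]}\mathit{Next}(\mathit{Same})\ \wedge\ \Box_{[0,6]}\neg\mathit{Next}(\mathit{header}^1\wedge\neg\mathit{Near}\wedge\neg\mathit{Test}).\tag{7}$$

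**A tiling gives case 1.** Let $a_1\cdots a_q$ be a tiling of width $w$. We build one timed block, in a time unit that will be rescaled below. Each header mode and the end mode last $1$. Segments $j=1,\dots,J$ all spell the tiling, with cells of duration $\gamma_j$, where
$$(w+1)\gamma_1=C,\qquad(w+1)\gamma_{j+1}=w\gamma_j,$$
and $J$ is least with $w\gamma_J\le1$. The intervals $[w\gamma_j,(w+1)\gamma_j)$ cover $[1,C)$. The shortest duration of a mode in the block is $\gamma:=\gamma_J$.

Suppose that both agents execute this block, with agent 2 starting $\lambda\in[0,C)$ later. We ignore the time bound in $\bar{\mathcal U}$ for now, since it holds after rescaling.

- If $\lambda<\gamma$, agent 1 is always zero or one moves ahead until agent 2 enters its end mode. So $\mathit{Same}$ holds when agent 2 starts.
- If $\lambda<1$, the same is true until agent 2 enters $h_C$. So $\mathit{Near}$ holds.
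- If $\lambda\ge1$, choose $j$ with $w\gamma_j\le\lambda<(w+1)\gamma_j$. When agent 2 enters segment $j$, agent 1 is in cell $w+1$ of that segment. Each earlier segment lasts longer than $\lambda$, so the segment counts differ by $0$ or $1$ until then. Afterwards agent 1 is $w$ or $w+1$ cells ahead, and it is in cell $q$ when agent 2 enters cell $q-w$. By (6), $\mathit{Test}$ holds.

Choose an integer $N$ such that $P:=N\gamma$ exceeds the duration of the block. Rescale time so that $N(P+\gamma)\le\frac12$. Agent 1 starts the block at all times $iP\le4$ with $i\ge1$. Agent 2 starts it at the times $2+j(P+\gamma)$ for $0\le j<N$. By the last two items above, the second conjunct of (7) holds under every shift.

Let $\bar\tau\in[0,1]^2$ and $\tau:=\tau_2-\tau_1$. The $N$ numbers $2+\tau+j(P+\gamma)$ lie in $[1,\frac72]$, and their residues modulo $P$ are spaced $\gamma$ apart. So one of them lies in $[iP,iP+\gamma)$, where $iP$ is a start time of agent 1. The corresponding block of agent 2 starts by time $\frac72$, and $\mathit{Same}$ holds at its start. This gives the first conjunct.

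**No tiling gives case 2.** Fix a plan, and let $A$ be its set of differences in case 2. Remove from $A$ the countably many values that make moves of the two agents simultaneous. We show that every $\tau\in A$ lies in an interval of which $A$ occupies at most a fraction $1/C$.

Take a satisfying shift with difference $\tau$. By the first conjunct, $\mathit{Same}$ holds at the start of some block $B'$ of agent 2, at a time at most $5$. Let $B$ be the current block of agent 1. By Lemma D.1, the modes of the agents are equal after every move of agent 2 up to its end mode. Hence $B$ and $B'$ have the same sequence of modes.

Let $s_i$ and $s'_i$ be the planned times at which $B$ and $B'$ enter $h_i$. Let $s_{C+1}\le6$ be the planned time at which $B$ leaves its header. Put
$$I:=[s_1-s_1',\ s_{C+1}-s_1')\subseteq[-5,6].$$
This is the set of differences for which $B'$ starts during the header of $B$. In particular, $\tau\in I$.

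Now take any $\tau'\in A\cap I$ and a satisfying shift with difference $\tau'$. Under this shift, $B'$ starts by time $6$. By the second conjunct, $\mathit{Near}$ or $\mathit{Test}$ holds at that instant.

Suppose that $\mathit{Test}$ holds. The agents stay in $B$ and $B'$ until $\mathit{Check}$ holds. By Lemma D.1 for the segment counts, they are then in segments with the same number. These spell the same candidate, with agent 1 in cell $w+1$ and agent 2 in cell $1$.

While $\mathit{stack}_k$ holds, neither agent begins another segment, because $m^1\equiv m^2$ and no moves are simultaneous. By Lemma D.1 for the move counts, the agents advance alternately until agent 1 is in cell $q$ and agent 2 is in cell $q-w$. So every pair of cells $(i,i+w)$ occurs with $D\equiv k$, and (6) holds. This is impossible, as there is no tiling.

Therefore $\mathit{Near}$ holds. By Lemma D.1, agent 2 enters each $h_i$ while agent 1 is in $h_i$. This means that
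$$A\cap I\subseteq[s_i-s_i',\ s_{i+1}-s_i')\qquad\text{for every }i=1,\dots,C .$$
The lengths of these $C$ intervals sum to $|I|$. Hence $|A\cap I|\le|I|/C$.

Only finitely many pairs $(B,B')$ start by time $6$, so finitely many of the intervals $I$ cover $A$. A minimal subcover covers each point at most twice, and so has total length at most $22$. It follows that $|A|\le22/C\le\varepsilon$.

**The gap problem.** In case 1 we have $\alpha^*\ge1$. If a plan satisfies $\varphi$ under all shifts in $[0,r]^2$ with $r\le1$, its set of differences contains $[-r,r]$. So in case 2 we have $\alpha^*\le\varepsilon/2$. Given $c$, choose $\varepsilon<1/c$ and $\rho:=\varepsilon$. ∎

### C.2 Proof of Corollary 5.2

Take the instance of C.1 with $\varepsilon=\frac12$, and let $AP_1$ and $AP_2$ be the predicates of its two agents. Choose an integer $T$ such that the truth of $\varphi$ at time $t$ depends only on the signal on $[t,t+T]$.

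Let $\psi$ be the conjunction of $\varphi$ with formulas stating that

- both agents are initially idle,
- exactly one predicate of each agent holds at each time in $[0,T]$, and
- $\Box_{[0,T]}\neg(p\wedge(p\ \mathcal U_{[0,1]}\,p'))$ holds for all distinct modes $p,p'$ of one agent with no move from $p$ to $p'$.

These additional formulas hold for every plan, and they force a Boolean signal to agree with a plan on $[0,T]$.

Now let every predicate be a separate agent that is initially false and may switch freely. Put $S:=T+2$ and $\Pi:=3S+1$. Choose an integer $R>c(\Pi+2)$, and put $t^*:=R+2+\Pi$. Define
$$\mathit{Sync}_p:=\Box_{[S,2S)}\,p\wedge\Box_{[2S,3S)}\neg p,$$
$$\Psi:=\bigwedge_p\Diamond_{[R+2,t^*]}\mathit{Sync}_p\ \wedge\ \Box_{[0,t^*]}\Big(\Big(\bigwedge_{p\in AP_1}\mathit{Sync}_p\wedge\Diamond_{[0,1]}\bigwedge_{p\in AP_2}\mathit{Sync}_p\Big)\to\psi\Big).$$

**Case 1 gives $\alpha^*\ge R$.** Let $\mathbf x$ be the plan from case 1. From time $1$ on, let each predicate repeat the following pattern of length $\Pi$. It copies its signal in $\mathbf x$ on $[-1,S)$, is then true for $S$ time units, and is then false for $S$ time units.

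The formula $\mathit{Sync}_p$ requires a falling edge with $S$ true time units before it and $S$ false time units after it. No edge inside a copy qualifies, since a copy has length $S+1<2S$, is preceded by false and is followed by true. So $\mathit{Sync}_p$ holds exactly at the instants that correspond to time $0$ of a copy.

Under shifts in $[0,R]$, the first such instant is at most $R+2$, and the instants recur with period $\Pi$. This gives the first conjunct of $\Psi$. If the premise of the implication holds at time $t$, then the signal on $[t,t+S)$ agrees with $\mathbf x^{\to(0,\tau)}$ on $[0,S)$ for some $\tau\in[0,1]$. Hence $\psi$ holds at $t$.

**Case 2 gives $\alpha^*\le\Pi+1$.** Suppose that a plan has $\alpha_\Psi>\Pi+1$. For each $p$, choose $t_p\in[R+2,t^*]$ at which $\mathit{Sync}_p$ holds. Shift each $p$ by $t^*-t_p$, and shift the predicates of $AP_2$ by a further $\tau\in[0,1]$. All these shifts are at most $\Pi+1$, and the premise holds at $t^*$. So $\psi$ holds at $t^*$ for every $\tau$.

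For $\tau=0$, the signal on $[t^*,t^*+T]$ therefore agrees with a two-agent plan $\mathbf x$ on $[0,T]$. The initial condition in $\psi$, applied for all $\tau$, shows that agent 2 is idle on $[t^*-1,t^*]$ in this signal. It follows that $\mathbf x^{\to(0,\tau)}\models\varphi$ for all $\tau\in[0,1]$. This contradicts case 2.

With $\rho:=\Pi+2$, the two cases give $\alpha^*>c\rho$ and $\alpha^*<\rho$, respectively. ∎

## D Auxiliary Lemma

**Lemma D.1 (Lockstep).** *Let two integer counters $a$ and $b$ change finitely often on a closed time interval, each by steps of $+1$. Suppose that $a-b=k$ initially, and that $a-b$ is congruent to $k$ or $k+1$ modulo $3$ throughout. Then $a-b\in\{k,k+1\}$ throughout. If the counters never change simultaneously, they change alternately, starting with $a$, and $a-b=k$ after every change of $b$.*

*Proof.* The difference changes by at most one at a time. It can leave $\{k,k+1\}$ only through $k-1$ or $k+2$, and both have the excluded residue. If no changes are simultaneous, then $a$ can change only when the difference is $k$, and $b$ only when it is $k+1$. ∎
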